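# Over-the-Air Aggregation over Cloud-RAN with Many Devices: Capacity Analysis and Duality with Multicast

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every round of vertical federated learning (FL), the server needs the sum of the local predictions of all devices. Antenna arrays and cloud radio access networks (Cloud-RANs) have been proposed to speed up this aggregation, and the cut-set bound credits them with a full array gain. We show that no code can collect this gain when the devices are numerous and their channels are densely spread. With ample fronthaul, the many-device capacity for computing a sum is within 0.8 bit of the *multicast* capacity of the reversed channel, for every power and every number of servers and antennas. Co-located antennas therefore give no array gain under isotropic fading, while $N$ distributed servers give a power gain of order $N^{\alpha/2-1}$ for path-loss exponent $\alpha$. A fronthaul rate independent of the number of devices suffices to come within a constant gap. For two servers with arbitrary fronthaul, we determine the capacity within a constant and show that it can be asymptotically three quarters of the cut-set bound. The converses follow from a structure theorem that holds uniformly in the block length.

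**Index Terms.** Over-the-air computation, cloud radio access network, computation capacity, multicast, vertical federated learning.

## I. Introduction

In vertical FL, each device holds some of the features of every sample, and a prediction is a function of the sum of the devices' local outputs. No device can be left out, so the weakest channels govern the cost of a round. Shi *et al.* [1] addressed this problem by combining over-the-air computation (AirComp) with a Cloud-RAN. They bounded the training error in terms of the communication noise and optimized a linear receiver and the fronthaul quantizers. Their simulations showed distributed antennas outperforming a massive MIMO array. These findings concern one family of schemes. They leave open what the antennas are worth when arbitrary codes are allowed.

For linear schemes, Zhu and Huang [2] observed that designing the AirComp receive beamformer is the same optimization problem as multicast beamforming [3]. With a fixed number of devices, the aggregation error falls as the array grows [4]. With many isotropic users, however, multicast has no array gain [5]. Neither fact bounds the performance of nonlinear codes.

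On the information-theoretic side, lattice codes approach the cut-set bound with one receive antenna [6]. Constant-gap results are known for classes of Gaussian networks without broadcast components [7], [8], and degrees of freedom are known for MIMO networks with two transmitters [9]. For $M$ antennas, unit-variance fading and power $P$, the cut-set bound is about $\ln(1+MP)$, while the multicast rate for many users is about $\ln(1+P)$. Nonlinear codes can collect this difference. If every channel points along a coordinate axis, the receiver decodes one partial sum per antenna and achieves $\ln(MP)$, however many devices there are. A converse must therefore distinguish such channels from generic ones, and it must do so when the block length far exceeds the number of devices.

This paper gives such a converse. To our knowledge, it is the first for computing a sum at a single destination over a Gaussian channel that improves on the cut-set bound by an unbounded amount. The contributions are as follows.

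- We prove that, for every code with many densely spread devices, the useful part of the received signal has at most one complex dimension per channel use. With unlimited fronthaul, the computation capacity is then within 0.8 bit of the multicast capacity.
- We give a scheme whose fronthaul rate does not grow with the number of devices. We also prove a second converse for scarce fronthaul, which is tight within a constant in a two-server network.
- We obtain capacity scaling laws for the comparison between Cloud-RAN and massive MIMO. We also determine, within about 3 dB, the least possible aggregation error for Gaussian predictions at matched bandwidth.

The proofs use several existing ideas. The scheme transposes stochastic beamformed Alamouti multicasting [10] and combines it with Körner–Marton syndromes [11] and typicality encoding of linear codes [12]. The converse uses the submodularity of the entropy of sums [13] and the projection and Hermite methods of the entropic central limit theorem [14]. Lemma 1 is in the spirit of Hochman's description of repeated convolutions by subspaces [15], but its constants do not depend on the dimension.

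Section II gives the model, Section III the capacity analysis, and Section IV the transceiver and fronthaul results. Section V compares the two architectures, and Section VI concludes. Long proofs are in the appendices.

Rates are in nats per complex channel use unless bits are named. We write $\mathbb H$ for discrete or differential entropy and $\mathbb I$ for mutual information. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Projections are orthogonal, and $\Pi^\perp=I-\Pi$. We put $\mathsf c(A)=\frac12\ln\det(I+AA^{\mathsf T})$. Its gradient $(I+AA^{\mathsf T})^{-1}A$ has norm at most $\frac12$, so $\mathsf c$ is $\frac12$-Lipschitz in the nuclear norm.

## II. System Model

### A. Vertical Federated Learning

In each round, device $k\in[K]$ computes local predictions $s_k\in\mathbb R^L$ for $L$ samples, and the central server needs $\sum_k s_k$. We study this uplink step under two criteria. In the digital version, the predictions are represented by independent uniform elements $w_k$ of a finite abelian group $G$, and $w=\sum_kw_k$ must be recovered reliably. In the analog version, the $s_k$ are independent standard Gaussian vectors, and the criterion is the mean squared error (MSE) per sample. This MSE corresponds to the uplink noise variance in the convergence bound of [1].

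### B. Over-the-Air Computation based Cloud Radio Access Network

There are $N$ edge servers with $M$ antennas each. Device $k$ has one antenna, power $P$, and a fixed channel $h_k\in\mathbb C^{NM}$ known to all nodes. The noise has unit variance, and there is no feedback.

For a block of $n$ channel uses, put $d=2n$ and $D=NMd$. Let $H(h)$ be the real $D\times d$ matrix of the map $x\mapsto h\otimes x$. After scaling by $\sqrt2$, the channel is
$$y=\sum_{k=1}^KH(h_k)x_k+z,\qquad z\sim\mathcal N(0,I_D),\qquad \mathbb E\|x_k\|^2\le dP.\tag{1}$$
For $T\subseteq[N]$, we write $y_T$ and $h_T$ for the parts belonging to the servers in $T$, padded with zeros when convenient. Server $i$ sends one of $e^{nC_i}$ messages to the central server, and $C(T)=\sum_{i\in T}C_i$. All encoders, server maps and decoders are arbitrary.

A rate $R$ is achievable if there are groups and codes with $n\to\infty$, $n^{-1}\ln|G|\to R$ and vanishing error probability. Let $R_K$ be the supremum of achievable rates for the first $K$ devices. The servers can simulate a device whose message is fixed, so $R_K$ is nonincreasing. We call $R_\infty=\lim_KR_K$ the *many-device capacity*. The block length tends to infinity before $K$ does.

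**Assumption 1 (Dense channels).** There is a nonempty bounded open set $\Omega\subset\mathbb C^{NM}$ whose closure contains every $h_k$. Every nonempty open subset of $\Omega$ contains $h_k$ for infinitely many $k$.

We make this assumption throughout. It holds almost surely if the channels are drawn independently from a positive density on $\Omega$. Revealing all messages but one gives the cut-set bound
$$R_\infty\le\min_{T}\Big\{C(T^c)+\inf_{h\in\Omega}\ln\big(1+P\|h_T\|^2\big)\Big\}.\tag{2}$$

## III. Capacity Analysis

Define the multicast gains
$$\gamma(T)=\max_{\mathbf Q\succeq0,\ \operatorname{tr}\mathbf Q\le1}\ \inf_{h\in\Omega}h_T^{\mathsf H}\mathbf Qh_T,\qquad\gamma=\gamma([N]).\tag{3}$$
The capacity for sending a common message from all antennas to all devices, with total power $P$, is $\ln(1+P\gamma)$ [5].

### A. Structure of Arbitrary Codes

We treat both criteria at once. A *$b$-ensemble* is a family of independent pairs $(w_k,x_k)$, $k\in[K]$, with the following properties:

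- $\mathbb E\|x_k\|^2\le dP$.
- The $w_k$ lie in a finite abelian group or a torus $G$.
- The $w_k$ have a common entropy $\mathbb H_0\ge\ln|G|-bd$, where $|G|$ is the cardinality or volume.

The information that the servers in $T$ obtain about the sum is measured by
$$\mathcal I(T)=\mathbb H_0-\mathbb H(w\mid y_T).$$
A digital code is a $0$-ensemble. For reliable codes, Fano's inequality gives
$$nR\le nC(T^c)+\mathcal I(T)+o(n).\tag{4}$$

**Proposition 1 (One useful dimension per channel use).** *Let $g:\mathbb R\to\mathbb C^{NM}$ be polynomial. Let $\mathcal A_0,\dots,\mathcal A_S$ be disjoint unit intervals with $g(\mathcal A_a)\subset\Omega$ for $a\ge1$. For all $b\ge0$ and $c_0,\varepsilon>0$ there is $K_0$ such that the following holds for every $K\ge K_0$, every $n$ and every $b$-ensemble.*

*There are projections $\Gamma\preceq\Pi$ on $\mathbb R^D$ and points $\theta_a\in\mathcal A_a$, $0\le a\le S$. For $a\ge1$ there are projections $\Lambda_a$ on $\mathbb R^d$ and $d\times d$ matrices $X_a=\Lambda_aX_a$ with $\|X_a\|_F^2\le dP$. With $H_a=H(g(\theta_a))$, they satisfy, for all $a\ge1$:*

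*(i) $\operatorname{rank}\Gamma\le d$, $\ (\Pi-\Gamma)H_0=0$, and $\|(\Pi-\Gamma)H_a\Lambda_a\|_F\le\varepsilon\sqrt d$.*

*(ii) For every $T$ and every $D\times d$ matrix $\Xi$ with $\|\Xi\|\le c_0$ whose rows at the servers in $T$ vanish,*
$$\mathcal I(T)\le\mathsf c\big([\Pi H_aX_a,\ \Pi\Xi]\big)-\mathsf c(\Pi\Xi)+\varepsilon d.$$

*Proof.* See Appendix B. ∎

*Remark 1.* The superposition of many codewords behaves like a closed subgroup of $\mathbb R^D$, and $\Pi$ projects onto its discrete directions. Only these directions reveal the sum. Devices with nearly equal channels can create little more than $d$ discrete directions, because their codebooks would otherwise generate too fine a lattice. A polynomial continuation argument then shows that distant devices must share the same $d$ directions, which form the range of $\Gamma$.

### B. Capacity Result

Let
$$F(x)=\begin{cases}\ln(1+x),&x\ge4,\\ \ln5+\frac45(\sqrt x-2),&0\le x<4.\end{cases}$$
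The function $\sigma\mapsto F(\sigma^2)$ is increasing and concave, and $0\le F(x)-\ln(1+x)<0.187$.

**Theorem 1 (Computation–multicast duality).** *For arbitrary fronthaul capacities,*
$$R_\infty\le\min_T\big\{C(T^c)+F(P\gamma(T))\big\}.\tag{5}$$
*With unlimited fronthaul,*
$$\ln(1+P\gamma)-0.552\le R_\infty\le F(P\gamma).\tag{6}$$
*In that case $R_\infty$ is within 0.8 bit of the multicast capacity, and it does not exceed the multicast capacity when $P\gamma\ge4$.*

*Proof.* The lower bound is part of Theorem 2. For the upper bounds we show that, for each $b$,
$$\limsup_{K\to\infty}\ \sup\ \mathcal I([N])/n\le F(P\gamma),\tag{7}$$
where the supremum is over all $n$ and all $b$-ensembles. Every nonempty subnetwork also satisfies Assumption 1, so (4) and (7) imply (5).

Fix $\varepsilon>0$. By compactness there are finitely many balls in $\Omega$ such that every $\mathbf Q$ feasible in (3) satisfies $h^{\mathsf H}\mathbf Qh<\gamma+\varepsilon$ throughout one of them. Interpolate a polynomial $g$ through their centers. Rescale its argument so that it maps disjoint unit intervals $\mathcal A_1,\dots,\mathcal A_S$ into the respective balls. Choose any further interval $\mathcal A_0$ and apply Proposition 1.

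The quantity $\|\Gamma H(h)\|_F^2/d$ is a nonnegative linear functional of $hh^{\mathsf H}$. It therefore equals $h^{\mathsf H}\mathbf Qh$ for some $\mathbf Q\succeq0$, and $\operatorname{tr}\mathbf Q=\operatorname{rank}\Gamma/d\le1$. Choose $a$ for this $\mathbf Q$. By (i),
$$\|\Pi H_aX_a\|_*\le\big(\|\Gamma H_a\|_F+\varepsilon\sqrt d\big)\|X_a\|_F\le d\sqrt P\,\big(\sqrt{\gamma+\varepsilon}+\varepsilon\big).$$
For a matrix $A$ with $d$ columns, Jensen's inequality for its singular values gives $\mathsf c(A)\le nF(\|A\|_*^2/d^2)$. Apply (ii) with $\Xi=0$ and let $\varepsilon\to0$. ∎

**Corollary 1 (Gaussian predictions).** *Fix $L/n$, and suppose the fronthaul is unlimited and $P\gamma\ge4$. Let $\mathsf D_K$ be the infimum of the MSE over all codes and block lengths. Then*
$$\liminf_{K\to\infty}\mathsf D_K\ge(1+P\gamma)^{-2n/L}.$$
*For $L=2n$, a linear scheme gives $\mathsf D_K\le2/(P\gamma)$ for every $K$.*

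*Proof.* Put $w_k=s_k\bmod q\mathbb Z^L$, with $q$ so large that $\mathbb H_0\ge\frac L2\ln(2\pi e)-L\varepsilon$. This gives a $b$-ensemble with $b$ fixed. Reduction modulo a lattice does not increase entropy, so $\mathbb H(w\mid y)\le\frac L2\ln(2\pi e\,\mathrm{MSE})$. The lower bound follows from (7). The linear scheme is in Appendix C. ∎

## IV. System Optimization

### A. Transceiver and Fronthaul Design

Let $\kappa=\ln2-1+\gamma_{\rm E}\approx0.2704$, where $\gamma_{\rm E}$ is Euler's constant. Put $\gamma'=e^{-\kappa}\gamma$ and $C_{\min}=\min_iC_i$.

**Theorem 2 (Achievable rate).** *For every $K$,*
$$R_K\ge-2\ln\Big((P\gamma')^{-1/2}+\sqrt{2\pi eN}\,e^{-C_{\min}/2}\Big).\tag{8}$$
*With unlimited fronthaul, $R_K\ge\ln(1+P\gamma)-0.552$. If (3) has a maximizer of rank at most two, (8) holds with $\gamma$ in place of $\gamma'$.*

*Proof.* See Appendix C. ∎

*Remark 2.* If $C_{\min}\ge\ln(1+P\gamma)+\ln(2\pi eN)$, then (8) gives $R_\infty\ge\max\{0,\ln(P\gamma'/4)\}$. The capacity is then within 2.7 bits of the multicast capacity. This fronthaul rate does not depend on $K$, whereas quantizing the received signal at a fixed distortion requires a rate that grows like $\ln K$.

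Without quantization noise, the uplink design problem of [1] is the rank-one restriction of (3). Theorems 1 and 2 show that its convex relaxation (3) determines the capacity within a constant.

### B. Scarce Fronthaul

When the links are small, each cut can be sharpened further.

**Theorem 3 (Discounted cuts).** *Let $h$ lie in the closure of $\Omega$, and let $C(T^c)<\infty$. Put $\alpha_1=\ln(1+P\|h_{T^c}\|^2)$ and $\alpha_2=\ln(1+P\|h_T\|^2)$. If $\alpha_1\ge\alpha_2$ and $\alpha_1>0$, then*
$$R_\infty\le\alpha_2+(1-\alpha_2/\alpha_1)\,C(T^c)+\ln10.$$

*Proof.* See Appendix D. ∎

**Corollary 2 (Two servers).** *Let $N=2$, $M=1$ and $\Omega=\{h:\beta_i<|h_i|^2<2\beta_i,\ i=1,2\}$, where $\beta_1\ge\beta_2>0$. Put $\alpha_i=\ln(1+P\beta_i)$ and*
$$R^*=\min\{\alpha_1,\ C_1+C_2,\ \alpha_2+(1-\alpha_2/\alpha_1)C_1\}.$$
*Then $R^*-\ln2\le R_\infty\le R^*+\ln10$.*

*Proof.* The upper bound follows from (2) and Theorem 3. For the lower bound, give server 1 a fraction $\min\{1,C_1/\alpha_1\}$ of the time and server 2 the rest. With channel inversion, server $i$ decodes a part of the sum at any rate below $\max\{0,\ln(P\beta_i)\}$ during its slots [6]. This threshold is at least $\alpha_i-\ln2$. Each server forwards its part, subject to its link capacity. ∎

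*Remark 3.* Take $\alpha_2=C_1=C_2=\alpha_1/2$. The cut-set bound equals $\alpha_1$, but $R_\infty=\frac34\alpha_1+O(1)$. Thus, even with two single-antenna servers, no bound on the gap to (2) can be uniform in both the channel gains and the number of devices.

## V. Cloud-RAN versus Massive MIMO

As in the comparison of [1], we now take the fronthaul to be unlimited.

*Massive MIMO.* Let $N=1$ and $\Omega=\{h:M<\|h\|^2<2M\}$, which models isotropic fading with power control. The choice $\mathbf Q=I/M$ shows $\gamma\ge1$. Averaging over the sphere $\|h\|^2=M$ shows $\gamma\le1$. Hence $R_\infty$ is within 0.8 bit of $\ln(1+P)$ for every $M$, while the cut-set bound is $\ln(1+MP)$.

*Cloud-RAN.* Place $N=q^2$ servers at the cell centers $u_i$ of a $q\times q$ grid on the unit square. Let the path gain be $\beta_i(u)=\max\{\|u-u_i\|,\varrho\}^{-\alpha}$, with $\alpha>2$ and $0<\varrho\le1/(2q)$. Let $\Omega$ consist of the $h$ for which some position $u$ in the square satisfies $\beta_i(u)<\|h_i\|^2/M<2\beta_i(u)$ for all $i$.

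**Corollary 3.** *In this network $R_\infty=\ln(1+PN^{\alpha/2-1})+O(1)$, where the constant depends only on $\alpha$.*

*Proof.* Every position is within $1/q$ of a server, so $\mathbf Q=I/(NM)$ gives $\gamma\ge N^{\alpha/2-1}$. For the reverse bound, draw $u$ uniformly from the $N$ lower left cell corners. Then draw independent isotropic blocks with $\|h_i\|^2=M\beta_i(u)$. This $h$ lies in the closure of $\Omega$, so
$$\gamma\le\|\mathbb E\,hh^{\mathsf H}\|\le N^{\alpha/2-1}\sum_{v\in(\mathbb Z+1/2)^2}\|v\|^{-\alpha}.$$
Theorem 1 completes the proof. ∎

The cut-set bound here is $\ln(1+PMN^{\alpha/2})+O(1)$. For the exponent $\alpha=3.67$ used in [1], each doubling of $N$ is asymptotically worth 0.835 bit rather than 1.835 bits. Increasing $M$ is worth only a bounded amount in total.

## VI. Conclusion

With many densely spread devices and ample fronthaul, computing a sum over the uplink has the same capacity as multicasting over the downlink, within a constant. Distributing antennas helps by shortening distances, but coding cannot recover the full array gain that the cut-set bound allows.

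The converses are asymptotic in $K$, and the threshold $K_0$ produced by the proof is very large. Finding the true threshold remains open, as does a constant-gap result for many servers with small links. Our bounds concern the aggregation step and are not lower bounds for arbitrary training algorithms.

## Appendix A: Three Lemmas

Let $(U,W)$ be a random element of $\mathbb R^D\times G$ with $\mathbb E\|U\|^2<\infty$. Here and in Lemma 1, $D$ is any dimension. Let $N_Q$ denote an independent centered Gaussian vector with covariance $Q$. For $Q\succ0$, put
$$\Phi(Q)=\mathbb H(U+N_Q\mid W),\qquad E(Q)=\mathbb E\operatorname{Cov}(U\mid U+N_Q,W).$$
The conditional Fisher information matrix of $U+N_Q$ is $J(Q)=Q^{-1}-Q^{-1}E(Q)Q^{-1}$. We write $B(t)=t^2J(t^2I)$, so that $0\preceq B(t)\preceq I$. We use three standard facts.

- **(F1)** $\Phi$ and $E$ are nondecreasing in $Q$. Both $J$ and $\Phi(Q)-\frac12\ln\det Q$ are nonincreasing.
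- **(F2)** De Bruijn's identity: $\frac{d}{du}\Phi(Q+uA)=\frac12\operatorname{tr}\big(AJ(Q+uA)\big)$.
- **(F3)** For independent group elements, $\mathbb I(\xi;\xi+\xi'+\xi'')\le\mathbb I(\xi;\xi+\xi')=\mathbb H(\xi+\xi')-\mathbb H(\xi')$. In particular, $\Phi(Q+A)-\Phi(Q)$ is nonincreasing in $Q$ when $A\succeq0$.

**Lemma 1 (Stabilization).** *Let $\mathcal T$ be a finite set of at least two integer powers of 2. There is $m_0$, depending only on $\mathcal T$, with the following property. For every random element of $\mathbb R^D\times G$ with finite second moment, some sum $(U,W)$ of between 1 and $m_0$ independent copies satisfies, for all $t<t'$ in $\mathcal T$,*
$$\operatorname{tr}\big[(I-B(t))^2B(t')\big]\le(t/t')^2D,\tag{9}$$
$$\operatorname{tr}B(t')\ln\frac{t'}t-D\le\Phi(t'^2I)-\Phi(t^2I)\le\operatorname{tr}B(t)\ln\frac{t'}t+D.\tag{10}$$

*Proof.* Let $(U_m,W_m)$ be the sum of $m$ copies, and let $Z$ be standard Gaussian. Put $\psi_{m,t}=\mathbb E[Z\mid U_m+tZ,W_m]$. The corresponding matrix is $B(m,t)=\mathbb E\,\psi_{m,t}\psi_{m,t}^{\mathsf T}=\mathbb E\,\psi_{m,t}Z^{\mathsf T}$. For $m\le m'$, the vector $\psi_{m',t}$ is a conditional expectation of $\psi_{m,t}$. Hence
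$$B(m',t)\preceq B(m,t),\qquad\mathbb E\|\psi_{m,t}-\psi_{m',t}\|^2=\operatorname{tr}B(m,t)-\operatorname{tr}B(m',t).\tag{11}$$

Take $r$ independent copies $(\xi_i,Z_i,\psi_i)$ of $((U_m,W_m),Z,\psi_{m,t})$. Put $\bar\xi=\sum_i\xi_i$ and $\bar Z=r^{-1/2}\sum_iZ_i$. Let $\mathcal F$ be generated by $\bar\xi+(\sqrt r\,t\bar Z,0)$. Then
$$\psi':=\mathbb E[\bar Z\mid\mathcal F]=\mathbb E\Big[r^{-1/2}\sum_i\psi_i\,\Big|\,\mathcal F\Big],\qquad\text{so}\qquad B(rm,\sqrt r\,t)\preceq B(m,t).\tag{12}$$

Write $B=B(m,t)$ and $\varphi_i=\psi_i-BZ_i$. Then $(I-B)\psi'=\mathbb E[r^{-1/2}\sum_i\varphi_i\mid\mathcal F]$, and $\mathbb E\|\varphi_i\|^2=\operatorname{tr}(B-B^2)\le D/4$. Expand $\varphi_i=\sum_\alpha c_\alpha(\xi_i)\mathrm{He}_\alpha(Z_i)$ in orthonormal Hermite polynomials. Conditioning on the finer data $(\bar\xi,\bar Z)$ gives
$$\mathbb E\Big[r^{-1/2}\sum_i\varphi_i\,\Big|\,\bar\xi,\bar Z\Big]=\sum_\alpha r^{-|\alpha|/2}\,\mathrm{He}_\alpha(\bar Z)\ \mathbb E\Big[r^{-1/2}\sum_ic_\alpha(\xi_i)\,\Big|\,\bar\xi\Big].$$
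The last factor always has second moment at most $r\,\mathbb E\|c_\alpha\|^2$. For $|\alpha|\le1$ the coefficient $c_\alpha$ is centered, because $\mathbb E\varphi_i=0$ and $\mathbb E\varphi_iZ_i^{\mathsf T}=0$. The bound then improves to $\mathbb E\|c_\alpha\|^2$. Therefore
$$\mathbb E\|(I-B)\psi'\|^2\le\mathbb E\|c_0\|^2+D/(4r).$$

Let $m$ be even, and split $\xi_1$ into two halves. By (11), $c_0(\xi_1)=\mathbb E[\psi_1\mid\xi_1]$ is within mean squared distance $\operatorname{tr}B(m/2,t)-\operatorname{tr}B$ of a function of either half alone. The Efron–Stein inequality now gives
$$\operatorname{tr}\big[(I-B)^2B(rm,\sqrt r\,t)\big]\le\frac D{4r}+2\big(\operatorname{tr}B(m/2,t)-\operatorname{tr}B\big).\tag{13}$$

Put $r_0=(\max\mathcal T/\min\mathcal T)^2$ and $\zeta=1/(4r_0)$. By (11) and telescoping, one of the numbers $m=r_0^{2l+1}$, $0\le l\le|\mathcal T|/\zeta$, satisfies
$$\operatorname{tr}B(m/r_0,t)-\operatorname{tr}B(mr_0,t)\le\zeta D\qquad\text{for all }t\in\mathcal T.\tag{14}$$
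Fix this $m$. With $r=(t'/t)^2$, (11), (13) and (14) bound the left side of (9) by $D/(4r)+3\zeta D\le D/r$.

For real $u\le v\le\sqrt{r_0}\,u$, put $r=\lfloor v^2/u^2\rfloor$. Monotonicity of $J$, (11) and (12) give $(ru^2/v^2)B(r_0m',v)\preceq B(m',u)$ for every $m'$. Thus
$$\operatorname{tr}B(r_0m',v)\le\operatorname{tr}B(m',u)+(u/v)^2D.$$
Together with (14), this shows that for $v\in[t,t']$,
$$\operatorname{tr}B(t')-\zeta D-(v/t')^2D\le\operatorname{tr}B(v)\le\operatorname{tr}B(t)+\zeta D+(t/v)^2D.$$
Integrating against $dv/v$ and using (F2) gives (10). ∎

**Lemma 2 (Replication).** *Fix $K_1$ nonempty open subsets of $\Omega$, an integer $m_*$, and numbers $b\ge0$ and $\varepsilon>0$. For all sufficiently large $K$, every $b$-ensemble of any block length contains one device with channel in each subset such that the following holds. If $(U,W)$ is a sum of between 1 and $m_*$ independent copies of the selected pairs $\xi_k=(H(h_k)x_k,w_k)$, then for all $T$,*
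$$\mathbb H\big(W\mid(U+z)_T\big)\le\mathbb H(w\mid y_T)+\varepsilon d.$$

*Proof.* Choose disjoint groups of $K_2$ devices, one group in each subset, and one extra device. Conditioning on the pairs of all other devices can only decrease $\mathbb H(w\mid y_T)$, so we discard them.

Put $\Delta_k(T)=\mathbb I(\xi_k;y_T,w)$. By independence, the sum of $\Delta_k(T)$ over all devices except the extra one is at most
$$\mathbb H(y_T)+\ln|G|-\mathbb H(z_T)-\mathbb H_0=O\big(d\ln(K_1K_2)\big).$$
For large $K_2$, each group therefore contains a device with $\sum_T\Delta_k(T)\le\varepsilon d/m_*$. Select these devices.

Add the copies to $(y_T,w)$ one at a time. By (F3), a copy of $\xi_k$ raises the joint entropy by at most $\Delta_k(T)$. The entropy of the first component does not fall. The conditional entropy of the second component thus rises by at most $\varepsilon d$ in total. Conditioning on the original pairs completes the proof. ∎

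**Lemma 3.** *Let $p$ be a nonzero polynomial of degree at most $m$, and let $0<\mu\le\frac12$. Take two subintervals, each of length at least $\mu$, of a fixed bounded interval $\mathcal A_*$. The averages of $\ln|p|$ over them differ by $O(m\ln(1/\mu))$.*

*Proof.* For each root $\omega$, both averages of $\ln\big(|\theta-\omega|/(1+\operatorname{dist}(\omega,\mathcal A_*))\big)$ lie between $\ln(\mu/(4e))$ and $\ln(1+|\mathcal A_*|)$. Sum over the roots. ∎

## Appendix B: Proof of Proposition 1

Implied constants depend only on $N,M,P,\Omega,g,b,c_0$ and the intervals. It suffices to take $\varepsilon=1/s$ for an integer $s\ge2$ and to prove the claims with $O(\sqrt\varepsilon)$ in place of $\varepsilon$.

**Step 1: Devices and scales.** Put $\eta=s^{-2s}$. Consider $1/\eta$ candidate scales $\delta$. The first is $4^{-1/\eta}$, and each later one is the previous one raised to the power $4/\eta$. Writing $\ell=\ln(1/\delta)$, every candidate satisfies $\delta\le\eta^2$ and $\eta\ell\ge1$. Let $\mathcal T$ consist of $\delta^{\pm\eta},\delta^{\pm1},\delta^{\pm4}$ for all candidates, and take $m_0$ from Lemma 1.

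Let $\delta_{\min}$ be the smallest candidate. Partition $\mathcal A=\bigcup_{a\ge1}\mathcal A_a$ into $K_1$ intervals of length $\delta_{\min}$. Use Lemma 2, with $m_*=K_1m_0^2+1$, to select for each interval a device whose channel is within $\delta_{\min}$ of the value of $g$ at the midpoint. This fixes $K_0$ independently of $n$ and of the ensemble. For $\theta\in\mathcal A$, write $H_\theta,x_\theta,w_\theta$ for the data of the device selected there. Then $\|H_\theta-H(g(\theta))\|=O(\delta_{\min})$.

Apply Lemma 1 to each $x_\theta$, with the trivial group. This gives a sum $U_\theta$, with functions $\Phi_\theta,E_\theta,J_\theta,B_\theta$. Apply it once more to the sum of $m_0$ copies of every selected pair. This gives $(U,W)$, with functions $\Phi,J,B$. For every $\theta$, the vector $U$ contains $H_\theta U_\theta$ as an independent summand.

Let $\theta$ be uniform on $\mathcal A$, and consider
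$$\operatorname{tr}B(\delta^4)-\operatorname{tr}B(\delta^\eta),\qquad\mathbb E\big[\operatorname{tr}B_\theta(\delta^{-\eta})-\operatorname{tr}B_\theta(\delta^{-4})\big].\tag{15}$$
Summed over the candidates, these quantities telescope to at most $D$ and $d$. By (10), each is at least $-\eta D$. We can therefore fix a candidate $\delta$ for which both are $O(\eta d)$.

**Step 2: The discrete directions.** Let $\Pi$ be the spectral projection of $B(\delta^4)$ for eigenvalues above $1-\eta$. Inequality (9) with $(t,t')=(\delta^4,\delta)$ gives $\operatorname{tr}(\Pi^\perp J(\delta^2I))\le\delta^4\eta^{-2}D$. By (F1) and (F2),
$$0\le\Phi(Q+\delta^{-2}\Pi^\perp)-\Phi(Q)\le\eta D\qquad\text{for }Q\succeq\delta^2I.\tag{16}$$

Put $\Psi(Q)=\frac12\ln\det(Q+\Pi^\perp)$, and let $c_1\ge1$ be any constant. The function $\Phi(Q+\Pi^\perp)-\Psi(Q)$ is nonincreasing by (F1). By (16) and (10), its decrease from $\delta^2I$ to $c_1I$ is at most
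$$\ell\operatorname{rank}\Pi-(1-\eta)\,\ell\operatorname{tr}B(\delta^\eta)+O(d).$$
Since $\operatorname{rank}\Pi\le\operatorname{tr}B(\delta^4)+\eta D$, this is $O(\eta d\ell)$ by the choice of $\delta$. Using (16) again,
$$\Phi(Q)-\Psi(Q)\ \text{ varies by }O(\eta d\ell)\ \text{ over }\ \delta^2I\preceq Q\preceq c_1I.\tag{17}$$

**Step 3: The span of a codebook.** Let $\Lambda_\theta^\perp$ be the spectral projection of $B_\theta(\delta^{-4})$ for eigenvalues at least $\eta$. Inequality (9) with $(t,t')=(\delta^{-1},\delta^{-4})$ gives $\|(I-B_\theta(\delta^{-1}))\Lambda_\theta^\perp\|_F^2\le\delta^6d/\eta$. Since $E_\theta(t^2I)=t^2(I-B_\theta(t))$, the Cauchy–Schwarz inequality yields
$$\operatorname{tr}\big(\Lambda_\theta^\perp E_\theta(\delta^{-2}I)\big)\le\delta d/\sqrt\eta\le\eta d.\tag{18}$$

For $1\le u\le\delta^{-2}$, (18) and monotonicity of $E_\theta$ imply
$$\operatorname{tr}\big(\Lambda_\theta^\perp J_\theta(u\Lambda_\theta^\perp+\delta^{-2}\Lambda_\theta)\big)\ge\frac{\operatorname{rank}\Lambda_\theta^\perp}u-\frac d{u^2}.$$
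Put $\tau=\delta^{-2}-1$. Integrating with (F2) gives
$$\Phi_\theta(\delta^{-2}I)-\Phi_\theta(I+\tau\Lambda_\theta)\ge\ell\operatorname{rank}\Lambda_\theta^\perp-d/2.$$
By (F1) and (10),
$$\Phi_\theta(\delta^{-2}I)-\Phi_\theta(I)\le\eta d\ell+\ell\operatorname{tr}B_\theta(\delta^{-\eta})+d.$$
Also $\operatorname{rank}\Lambda_\theta^\perp\ge\operatorname{tr}B_\theta(\delta^{-4})-\eta d$. Subtracting and using the bound on (15), we obtain
$$e_\theta:=\Phi_\theta(I+\tau\Lambda_\theta)-\Phi_\theta(I),\qquad\mathbb E\,e_\theta=O(\eta d\ell).\tag{19}$$

**Step 4: A small cluster nearly spans a larger one.** Put $\Sigma_\theta=H_\theta\Lambda_\theta H_\theta^{\mathsf T}$. For a multiset $\mathcal S\subset\mathcal A$, put $\Sigma_{\mathcal S}=\sum_{u\in\mathcal S}\Sigma_u$ and $f(\mathcal S)=\ln\det(I+\delta^{-2}\Sigma_{\mathcal S})$. The function $f$ is nonnegative, monotone and submodular.

For $0\le i\le s$, partition $\mathcal A$ into level-$i$ cells of length $\delta_i=\delta^{s^{i-s}}$. These lengths are powers of 2, so the partitions are nested. Given $\theta$, independently draw multisets $\mathcal S_i$ of $s^{s-i}$ independent uniform points from the level-$i$ cell of $\theta$. Let $f_i=\mathbb Ef(\mathcal S_i)$. Since $0\le f_i=O(d\ell)$, some $i<s$ has $f_i-f_{i+1}\le O(\varepsilon d\ell)$.

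Fix this $i$, and write $\mathcal S=\mathcal S_{i+1}$ and $\nu=\delta_{i+1}$. Draw another uniform point $\theta'$ from the level-$i$ cell of $\theta$. Given that cell, each point of $\mathcal S\cup\{\theta'\}$ is uniform in it and independent of $\mathcal S_i$. By diminishing returns, adding one such point to $\mathcal S_i$ raises $\mathbb Ef$ by at most $f_i/|\mathcal S_i|$. Therefore
$$\mathbb E\big[f(\mathcal S\cup\{\theta'\})-f(\mathcal S)\big]\le f_i+\frac{|\mathcal S|+1}{|\mathcal S_i|}f_i-f_{i+1}\le O(\varepsilon d\ell).$$

The increment on the left is $\sum_j\ln(1+\lambda_j)$, where the $\lambda_j=O(\delta^{-2})$ are the eigenvalues of $(\delta^2I+\Sigma_{\mathcal S})^{-1}\Sigma_{\theta'}$. The quantity $\ln(1+\lambda\delta^2/\nu^2)$ is a convex function of $\ln(1+\lambda)$ that vanishes at zero. On this range it is thus at most $O(\ell^{-1}\ln(1/\nu))\ln(1+\lambda)$. Since $\tau\ge\nu^2/\delta^2$,
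$$\mathbb E\ln\det\big(I+(\nu^2I+\tau\Sigma_{\mathcal S})^{-1}\Sigma_{\theta'}\big)=O\big(\varepsilon d\ln(1/\nu)\big).\tag{20}$$

**Step 5: A common subspace.** For real $\theta$, put $Q_\theta=\nu^2I+H(g(\theta))H(g(\theta))^{\mathsf T}$. For $u\in\mathcal S$ we have $\|H_u-H(g(\theta))\|=O(\nu)$. Hence $H_uH_u^{\mathsf T}\preceq Q':=c_2Q_\theta$ for a constant $c_2\ge1$.

It follows that $U+N_{Q'}$ contains $H_u(U_u+Z)$ as an independent summand, where $Z\sim\mathcal N(0,I_d)$. By (F3), adding Gaussian noise of covariance $\tau\Sigma_u$ raises its unconditional entropy by at most $e_u$. Also by (F3), these increments are subadditive over $u\in\mathcal S$. For $Q\succeq Q'$, conditioning on $W$ changes the entropy by
$$0\le\mathbb I(W;U+N_Q)\le\ln|G|-\mathbb H(w_u\mid x_u+Z)\le bd+\tfrac d2\ln(1+P).$$
Thus $\Phi(Q'+\tau\Sigma_{\mathcal S})-\Phi(Q')\le\sum_{u\in\mathcal S}e_u+O(d)$. By (F1),
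$$\begin{aligned}\Phi(Q'+\Sigma_{\theta'})-\Phi(Q')&\le\Phi(Q'+\tau\Sigma_{\mathcal S}+\Sigma_{\theta'})-\Phi(Q')\\&\le\tfrac12\ln\det\big(I+(\nu^2I+\tau\Sigma_{\mathcal S})^{-1}\Sigma_{\theta'}\big)+\sum_{u\in\mathcal S}e_u+O(d).\end{aligned}$$

Use (17) to replace $\Phi$ by $\Psi$ on the left. Replacing $Q'$ by $Q_\theta$ then costs $O(d)$. Since $|\mathcal S|\eta\ell\le s^{-s}\ell\le\varepsilon\ln(1/\nu)$, (19) and (20) give
$$\mathbb E\big[\Psi(Q_\theta+\Sigma_{\theta'})-\Psi(Q_\theta)\big]=O\big(\varepsilon d\ln(1/\nu)\big).\tag{21}$$

Given $\theta'$, the point $\theta$ is uniform on a cell of length $\delta_i$. Twice the bracket in (21) is a difference of logarithms of two positive polynomials in $\theta$, each of degree $O(d)$. By Lemma 3, we may instead draw $\theta$ uniformly from $\mathcal A_0$, at a cost of $O(d\ln(1/\delta_i))=O(\varepsilon d\ln(1/\nu))$. Hence (21) holds for some fixed $\theta=\theta_0\in\mathcal A_0$, with $\theta'$ uniform on $\mathcal A$.

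Let $\Gamma$ project onto the range of $\Pi H_0$. Then $\Gamma\preceq\Pi$, $\operatorname{rank}\Gamma\le d$ and $(\Pi-\Gamma)H_0=0$. The matrix $Q_{\theta_0}+\Pi^\perp$ acts as $\nu^2I$ on the range of $\Pi-\Gamma$, so its inverse dominates $\nu^{-2}(\Pi-\Gamma)$. The bracket in (21) is therefore at least
$$\mathsf c\big(\nu^{-1}(\Pi-\Gamma)H_{\theta'}\Lambda_{\theta'}\big)\ge c_3\ln(1/\nu)\,\|(\Pi-\Gamma)H_{\theta'}\Lambda_{\theta'}\|_F^2$$
for a constant $c_3>0$. Here we used concavity of the logarithm and $\|H_{\theta'}\|=O(1)$.

The squared norm thus has mean $O(\varepsilon d)$. Each $\mathcal A_a$, $a\ge1$, contains a point $\theta_a$ at which it is $O(\varepsilon d)$. Put $\Lambda_a=\Lambda_{\theta_a}$. Since $\|H_{\theta_a}-H_a\|=O(\delta)$, (i) follows.

**Step 6: The information bound.** Let $\theta=\theta_a$, and let $(w',x)$ be a fresh copy of $(w_\theta,x_\theta)$. Put $Q=I+\Xi\Xi^{\mathsf T}$. The extra noise does not affect the servers in $T$. Lemma 2, followed by conditioning on $W$, gives
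$$\mathcal I(T)-\varepsilon d\le\mathbb H_0-\mathbb H\big(W+w'\mid(U+H_\theta x+z)_T\big)\le\mathbb I(x;U+H_\theta x+N_Q\mid W).$$
The right side equals $\mathbb H(U+H_\theta x+N_Q\mid W)-\Phi(Q)$. Put $\tilde Q=Q+\delta^{-2}\Pi^\perp$. By (16) and data processing, it is at most
$$\mathbb H(U+H_\theta x+N_{\tilde Q}\mid W)-\Phi(\tilde Q)+\eta D\le\mathbb I(x;H_\theta x+N_{\tilde Q})+\eta D.$$

Now reveal $x+\delta^{-1}Z$, which carries at most $dP\delta^2/2$ nats about $x$. Put $V=\mathbb E\operatorname{Cov}(x\mid x+\delta^{-1}Z)$ and $\Pi_\delta=(I+\delta^{-2}\Pi^\perp)^{-1/2}$. The Gaussian maximum entropy bound gives
$$\mathbb I(x;H_\theta x+N_{\tilde Q})\le\mathsf c\big([\Pi_\delta H_\theta V^{1/2},\ \Pi_\delta\Xi]\big)-\mathsf c(\Pi_\delta\Xi)+dP\delta^2/2.$$

We have $\operatorname{tr}V\le dP$. Moreover $V\preceq E_\theta(\delta^{-2}I)$, because revealing the other summands of $U_\theta$ reduces the estimation error. Put $X_a=\Lambda_aV^{1/2}$. By (18), $\|V^{1/2}-X_a\|_F^2\le\eta d$. Also $\|\Pi_\delta-\Pi\|\le\delta$. Replacing $\Pi_\delta,H_\theta,V^{1/2}$ by $\Pi,H_a,X_a$ therefore changes the matrices above by $O(\sqrt\eta\,d)$ in nuclear norm. This proves (ii). ∎

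## Appendix C: Proof of Theorem 2

Fix $K$. We may assume $\gamma>0$. Let $\mathbf Q$ attain the maximum in (3).

*Combining.* For each pair of channel uses, draw independent $\mathbf a,\mathbf b\sim\mathcal{CN}(0,\mathbf Q/2)$. From the two received vectors $y^{(1)},y^{(2)}\in\mathbb C^{NM}$, form
$$\frac{\big(\mathbf a^{\mathsf H}y^{(1)}+\overline{\mathbf b^{\mathsf H}y^{(2)}},\ \ \mathbf a^{\mathsf H}y^{(2)}-\overline{\mathbf b^{\mathsf H}y^{(1)}}\big)}{\sqrt{\|\mathbf a\|^2+\|\mathbf b\|^2}}.\tag{22}$$
This is a sum of $N$ terms, each computable by one server. Expanding the squared norm shows that the input of device $k$, viewed in $\mathbb R^4$, undergoes an orthogonal map and a power gain
$$\gamma_k=\frac{|\mathbf a^{\mathsf H}h_k|^2+|\mathbf b^{\mathsf H}h_k|^2}{\|\mathbf a\|^2+\|\mathbf b\|^2}.$$
The same calculation, antenna by antenna, shows that the noise remains white with unit variance. Each device inverts its orthogonal map. We obtain the real channel
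$$r_t=\sum_k\sqrt{\gamma_{kt}}\,x_{kt}+z_t,\qquad t\le d,$$
where $r=\sum_ir^{(i)}$ and server $i$ knows $r^{(i)}$.

The numerator of $\gamma_k$ has a gamma distribution with shape 2 and mean at least $\gamma$. The denominator has mean 1. Hence $\mathbb E\ln\gamma_k\ge\ln\gamma'$. By the law of large numbers, we can fix combiners with $d^{-1}\sum_t\ln\gamma_{kt}\ge\ln\gamma'-o(1)$ for all $k\le K$. If $\operatorname{rank}\mathbf Q\le2$, fixed vectors with $\mathbf{aa}^{\mathsf H}+\mathbf{bb}^{\mathsf H}=\mathbf Q$ give $\gamma_k\ge\gamma$.

For Corollary 1, omit the normalization in (22) and let each device invert its gain. The reciprocal of the numerator has mean at most $2/\gamma$, and the noise variance has mean 1. The receiver thus obtains $\sqrt{P\gamma/2}\sum_ks_k$ in noise of average variance 1, up to errors that vanish with the block length.

*Encoding.* Let $C_{\min}<\infty$ and put $\Delta=\sqrt{2\pi eP\gamma'}\,e^{-C_{\min}/2}$. The ellipsoid $\{u\in\mathbb R^d:\sum_t\Delta^2u_t^2/\gamma_{kt}\le dP\}$ has volume at least $e^{nC_{\min}-o(n)}$. For some shift $v_k$, the set $\mathcal U_k$ of integer vectors $u$ with $u+v_k$ in the ellipsoid has at least that many elements.

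Take a prime $p\in[d,2d]$. The ellipsoid has diameter $O(\sqrt d)$, so for large $d$ the elements of $\mathcal U_k$ are distinct modulo $p$. Assuming the right side of (8) is positive, choose integers $k_1,k_2$ with
$$(k_1+k_2)\ln p=n(C_{\min}-\varepsilon)+o(n),\qquad k_2\ln p=d\ln\big(\sqrt{2\pi e}\,(\Delta^{-1}+\sqrt N)\big)+o(n).$$
Let $G=\mathbb F_p^{k_1}$. Independently draw a uniform matrix $A\in\mathbb F_p^{(k_1+k_2)\times d}$ and uniform offsets $o_k\in\mathbb F_p^{k_1+k_2}$.

Device $k$ finds $u_k\in\mathcal U_k$ with $Au_k+o_k=(w_k,0)$ and sends $x_{kt}=\Delta(u_{kt}+v_{kt})/\sqrt{\gamma_{kt}}$. The values $Au+o_k$ are uniform and pairwise independent. By Chebyshev's inequality, a suitable $u_k$ exists with probability tending to one. Otherwise the device uses any element of $\mathcal U_k$.

*Forwarding and decoding.* Server $i$ rounds $r^{(i)}/\Delta+\chi_i$ to $q_i\in\mathbb Z^d$, where $\chi_i$ is an independent dither, uniform on the unit cube. It sends $Aq_i$, which fits its link.

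The integer vector $\mathbf e=\sum_iq_i-\sum_ku_k$ equals $v+\tilde z$, where $v=\sum_kv_k+\sum_i\chi_i$ is known. Because of the dithers, $\tilde z$ is independent of $A$. Its entries are independent, identically distributed and centered, with variance $\Delta^{-2}+N/12$. When encoding succeeds, the central server knows
$$\sum_iAq_i+\sum_ko_k=(w,0)+A\mathbf e.$$

Put $\rho=\Delta^{-1}+\sqrt N/3$. With probability tending to one, $\|\mathbf e-v\|\le\rho\sqrt d$. The ball of this radius about $v$ contains at most $(\sqrt{2\pi e}\,(\rho+\frac12))^d$ integer points. Their differences from $\mathbf e$ depend only on $\tilde z$, and the nonzero differences are nonzero modulo $p$. Each wrong point therefore matches the last $k_2$ coordinates of $A\mathbf e$ with probability $p^{-k_2}$. Since $\rho+\frac12<\Delta^{-1}+\sqrt N$, the union bound tends to zero. The central server recovers $\mathbf e$ and hence $w$.

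Fixing the randomness and letting $\varepsilon\to0$, the rate $k_1\ln p/n$ tends to the right side of (8).

With unlimited fronthaul, let $C_{\min}\to\infty$ and transmit for a fraction $\lambda=\min\{1,P\gamma'/e\}$ of the time with power $P/\lambda$. This achieves $\lambda\ln(P\gamma'/\lambda)$. Its gap to $\ln(1+P\gamma)$ is largest at $P\gamma=e^{1+\kappa}-1$, where it equals $\kappa+e^{-1-\kappa}<0.552$. ∎

## Appendix D: Proof of Theorem 3

By continuity we may take $h\in\Omega$. For small $\rho>0$, apply Proposition 1 with $g(\theta)=h+\rho\theta h_{T^c}$, $\mathcal A_1=[0,1]$ and $\mathcal A_0=[2,3]$. Put
$$\Xi=\sqrt P\,(1+\rho\theta_1)H(h_{T^c})\Lambda_1.$$
Since $H_0-H_1=\rho(\theta_0-\theta_1)H(h_{T^c})$, part (i) gives $\|(\Pi-\Gamma)\Xi\|_*=O(\varepsilon d/\rho)$. We may therefore replace $\Pi$ by $\Gamma$ in (ii), at a cost of $O(\varepsilon d/\rho)$.

Put $A=\Gamma\Xi$ and $A'=\sqrt P\,\Gamma H(h_T)\Lambda_1$. Then $\Gamma H_1X_1=(A+A')X_1/\sqrt P$. Positive semidefinite matrices satisfy $\det(I+YY')\le\det(I+Y)\det(I+Y')$, and $\det(I+X_1X_1^{\mathsf T}/P)\le2^d$. Dropping the factor $X_1/\sqrt P$ in (ii) thus costs at most $\frac d2\ln2$.

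Work on a $d$-dimensional subspace containing the range of $\Gamma$. Write the eigenvalues of $I+AA^{\mathsf T}$ there as $e^{u_j}$, so that $0\le u_j\le\alpha':=\alpha_1+2\rho$. On this subspace,
$$(A+A')(A+A')^{\mathsf T}\preceq2AA^{\mathsf T}+2(e^{\alpha_2}-1)I.$$
Apply (ii) first to $[N]$ with the zero matrix, and then to $T$ with $\Xi$. Up to $O(\varepsilon d/\rho)$, we obtain
$$\mathcal I([N])\le\frac12\sum_{j=1}^d\big[\max\{u_j,\alpha_2\}+\ln8\big],\qquad\mathcal I(T)\le\frac12\sum_{j=1}^d\big[\max\{\alpha_2-u_j,0\}+\ln10\big].$$

Let $\lambda=\alpha_2/\alpha'$. For every $u\in[0,\alpha']$,
$$\lambda\max\{u,\alpha_2\}+(1-\lambda)\max\{\alpha_2-u,0\}\le\alpha_2.$$
Combining the two instances of (4) with weights $\lambda$ and $1-\lambda$ gives
$$R_\infty\le\alpha_2+\ln10+(1-\lambda)C(T^c)+O(\varepsilon/\rho).$$
Let $\varepsilon\to0$ and then $\rho\to0$. ∎

## References

[1] Y. Shi, S. Xia, Y. Zhou, Y. Mao, C. Jiang, and M. Tao, "Vertical federated learning over Cloud-RAN: Convergence analysis and system optimization," arXiv:2305.06279, 2023.

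[2] G. Zhu and K. Huang, "MIMO over-the-air computation for high-mobility multi-modal sensing," arXiv:1803.11129, 2018.

[3] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Process.*, 2006.

[4] X. Zhai, X. Chen, J. Xu, and D. W. K. Ng, "Hybrid beamforming for massive MIMO over-the-air computation," arXiv:2006.04560, 2020.

[5] N. Jindal and Z.-Q. Luo, "Capacity limits of multiple antenna multicast," in *Proc. IEEE ISIT*, 2006.

[6] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, 2011.

[7] J. Zhan, S. Y. Park, M. Gastpar, and A. Sahai, "Linear function computation in networks: Duality and constant gap results," *IEEE J. Sel. Areas Commun.*, 2013.

[8] S.-W. Jeon, C.-Y. Wang, and M. Gastpar, "Computation over Gaussian networks with orthogonal components," arXiv:1310.7112, 2013.

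[9] Y. Dong, H. Sun, and S. A. Jafar, "Degrees of freedom of over-the-air computation over a MIMO Gaussian network with two transmitters and two receivers," arXiv:2606.06770, 2026.

[10] S. X. Wu, W.-K. Ma, and A. M.-C. So, "Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding," *IEEE Trans. Signal Process.*, 2013.

[11] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[12] S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, "A joint typicality approach to compute–forward," *IEEE Trans. Inf. Theory*, 2018.

[13] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, 1983.

[14] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, 1986.

[15] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$," arXiv:1503.09043, 2015.
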